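# What component-wise Lipschitz constants can buy in policy gradient

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Lipschitz Markov Decision Process with a sufficiently regular policy model, each component of the policy gradient has its own Lipschitz constant. We determine, up to absolute constant factors, how much any vector of such constants $L_1\ge\dots\ge L_d>0$ can help. For a single update away from the boundary of the parameter set, we give step sizes whose guaranteed improvement is within a factor 8 of the best possible. It can be nearly $d$ times the guarantee of Pirotta, Restelli and Bascetta. For concave returns on a Euclidean ball of radius $D$, with constants valid on the whole ball, we prove that deterministic algorithms need

$$\Theta\Big(\sum_{k=1}^d\ln_+\frac{D^2\sqrt{L_k^2+\dots+L_d^2}}{k^2\,\varepsilon}\Big)$$

exact evaluations of the return and its gradient to find an $\varepsilon$-optimal policy, up to an additive constant. The hard instances are returns of Lipschitz MDPs. The matching algorithm is optimal in evaluations only, and it does not improve the policy at every iteration.

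**Keywords** Reinforcement learning · Policy gradient · Lipschitz continuity · Oracle complexity · Lower bounds

## 1 Introduction

Evaluating a policy on a real system is expensive, so a policy-gradient method should make full use of what is known about the regularity of the expected return. Pirotta et al. (2015) derived a separate Lipschitz constant for each component of the gradient in Lipschitz Markov Decision Processes (MDPs). They turned these constants into three step-size rules. The strongest, MSS–MLC, gives each parameter its own step size, and it outperformed the other two in their mass-spring-damper experiments. Their work leaves open how much such constants are worth at best.

Later analyses of policy gradient mostly use a single smoothness constant (Papini et al. 2022; Yuan et al. 2022), and recent lower bounds concern the cost of noisy gradients (Paczolay et al. 2026). The constants of coordinate descent (Nesterov 2012) are different objects, since they control a partial derivative only along its own coordinate.

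For concave objectives with a single constant, the optimal number of evaluations in high dimension is of order $\varepsilon^{-1/2}$ (Nemirovski and Yudin 1983; Nesterov 1983). Cutting planes do better in low dimension. Bubeck and Lee (2016) combined the two approaches, and a recent preprint (arXiv:2612.37288) studies optimal complexity across all dimensions, including smooth objectives. We claim no novelty for the single-constant problem.

The closest results on unequal curvature are more restricted. Liu et al. (2023) obtain $\widetilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ evaluations for $\mu$-strongly convex quadratics with eigenvalues $\lambda_k$, and they need a Lipschitz Hessian to go beyond quadratics. Gladin et al. (2021) nest an accelerated method inside a cutting-plane method on a few variables, so that the two costs multiply. To our knowledge, no matching bounds were known for component-wise constants.

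In this paper, we give such bounds for every vector of constants. After reducing the question to one about functions (Sect. 2), we identify the best improvement that one update can guarantee, without assuming concavity (Sect. 3). We then prove our main result, a lower bound on the number of evaluations that deterministic algorithms need for concave returns (Sect. 4). Its key step forces the algorithm to optimize groups of parameters one after another, although every evaluation returns the whole gradient. We match this bound with an algorithm (Sect. 5) and work out some examples (Sect. 6). When $L_i=1/i$ and the dimension is large, the optimal count is of order $\varepsilon^{-2/5}$, whereas the step-size rules need at least order $\varepsilon^{-1}$.

## 2 Preliminaries

In this section, we fix the class of returns and the class of algorithms. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

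### 2.1 Lipschitz MDPs

Consider an MDP with discount factor $\gamma\in[0,1)$ and policies $\pi^\theta$ indexed by $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$. Let $J(\theta)$ be the expected discounted return. We call the MDP and the policy model *regular* if they meet the hypotheses of Pirotta et al. (2015):

- the reward is bounded and Lipschitz, and the transition model is $L_{\mathcal P}$-Lipschitz in the Kantorovich metric;
- in the same metric, the policy is $L_{\pi^\theta}$-Lipschitz in the state and Lipschitz in $\theta$;
- the score $\nabla_\theta\log\pi^\theta$ is bounded, and Lipschitz in the state, the action and $\theta$;
- $\gamma L_{\mathcal P}(1+L_{\pi^\theta})<1$.

Under these hypotheses, their Theorem 3 provides for each $\theta$ a vector $\mathbf L=(L_1,\dots,L_d)$ such that

$$|\nabla_iJ(\theta')-\nabla_iJ(\theta)|\le L_i\|\theta'-\theta\|\qquad\forall\theta'\in\Theta,\ i=1,\dots,d.\tag{1}$$

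A continuously differentiable function satisfying (1) is **L**-*smooth at* $\theta$. It is **L**-*smooth* if (1) holds at every $\theta$ with the same vector. We order the parameters so that $L_1\ge\dots\ge L_d>0$ and define the *tail norms*

$$\tau_k=\sqrt{L_k^2+\dots+L_d^2},\qquad\tau_{d+1}=0 .$$

The next proposition, proved in the Appendix, lets us construct functions in place of MDPs.

**Proposition 1** *Let $J_1,\dots,J_n$ be **L**-smooth and let $\gamma\in[0,1)$. There are one policy model and $n$ MDPs, differing only in the reward, that are regular and have returns $J_1,\dots,J_n$.*

Our lower bounds concern the information contained in (1). The vector **L** is valid for the hard instances, but it need not equal the upper estimate computed by the formula of Pirotta et al. (2015).

### 2.2 Algorithms

An algorithm knows **L**, $D$ and $\varepsilon>0$. It queries points $\theta\in\Theta$ adaptively and deterministically, observes only $J(\theta)$ and $\nabla J(\theta)$, and finally outputs some $\widehat\theta\in\Theta$. Let $N^*$ be the least number of evaluations with which some algorithm ensures $J(\widehat\theta)\ge\max_\Theta J-\varepsilon$ for every concave **L**-smooth $J$. Define

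$$\kappa_k=\frac{D^2\tau_k}{k^2\varepsilon},\qquad\mathcal C=\sum_{k=1}^d\ln_+\kappa_k .$$

Notice that $\kappa_j\ge(k/j)^2\kappa_k$ whenever $j\le k$.

## 3 The best guarantee for one update

In this section, we consider one update based on $g=\nabla J(\theta)\ne0$ and **L**. At distance $t$ from $\theta$, condition (1) still certifies the following part of the gradient:

$$s_i(t)=\operatorname{sign}(g_i)\,(|g_i|-tL_i)_+ .$$

This vector vanishes at $\bar t=\max_i|g_i|/L_i$. We follow it at unit speed, and set

$$\Delta\theta=\int_0^{\bar t}\frac{s(t)}{\|s(t)\|}\,\mathrm dt,\qquad I(g)=\int_0^{\bar t}\|s(t)\|\,\mathrm dt.\tag{2}$$

As in MSS–MLC, the update has the form $\Delta\theta_i=\alpha_ig_i$ with $\alpha_i\ge0$.

**Theorem 1** *Suppose that $\Theta$ contains the ball of radius $\bar t$ around $\theta$.*

1. *If $J$ is **L**-smooth at $\theta$, then $J(\theta+\Delta\theta)-J(\theta)\ge I(g)$.*
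2. *Some regular MDP and policy model have a concave **L**-smooth return with gradient $g$ at $\theta$, for which no policy in the model improves on $\theta$ by more than $8I(g)$.*

*Proof* Let $\theta(t)=\theta+\int_0^ts/\|s\|$, so that $\|\theta(t)-\theta\|\le t$. By (1),

$$s_i(t)\,\nabla_iJ(\theta(t))\ge|s_i(t)|\,(|g_i|-tL_i)=s_i(t)^2 .$$

Hence $\frac{\mathrm d}{\mathrm dt}J(\theta(t))\ge\|s(t)\|$, which proves the first part.

For $b\in\mathbb Z$, let $g^b$ keep the components of $g$ with $2^{b-1}<|g_i|/L_i\le2^b$ and be zero elsewhere. Summing over the nonzero $g^b$, define

$$J(\theta+h)=\sum_b\Big(g^b\cdot h-\frac{(g^b\cdot h)^2}{2^{b+1}\|g^b\|}\Big).$$

This function is concave and has gradient $g$ at $\theta$. If $g^b_i\neq0$, row $i$ of its Hessian has norm $|g_i|/2^b\le L_i$. The other rows vanish, so $J$ is **L**-smooth. The $b$-th term of the sum is at most $2^{b-1}\|g^b\|$.

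On the other hand, $\|s(t)\|\ge(1-t/2^{b-1})\|g^b\|$ for $t\le2^{b-1}$. The interval $[2^{b-2},2^{b-1}]$ therefore contributes at least $2^{b-1}\|g^b\|/8$ to $I(g)$. These intervals do not overlap, and Proposition 1 completes the proof. □

MSS–MLC is designed to attain the guarantee

$$M(g)=\max_h\Big\{g\cdot h-\tfrac12\|h\|\sum_iL_i|h_i|\Big\}.$$

The following comparison is proved in the Appendix.

**Proposition 2** *We have $M(g)=2\max_{t\ge0}t\|s(t)\|$ and $M(g)\le I(g)\le d\,M(g)$. The supremum of $I(g)/M(g)$ over $g$ and **L** equals $d$.*

Thus MSS–MLC certifies twice the largest rectangle under the curve $\|s(t)\|$, while the best guarantee is of the order of the whole area.

## 4 Lower bound on the number of evaluations

In this section, we show that $\mathcal C=O(1+N^*)$. Here and in Sect. 5 we minimize the convex function $f(x)=-J(Dx)/\varepsilon$. This rescaling preserves every $\kappa_k$, so we may assume $D=\varepsilon=1$ and $\kappa_k=\tau_k/k^2$.

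Fix an algorithm that succeeds with $N$ evaluations. We treat its output as one more query, repeated as often as needed. It then makes at most $N+1$ distinct queries.

### 4.1 Two building blocks

We use a smoothed maximum that ignores small entries, following the approach of Guzmán and Nemirovski (2015). For $\delta>0$ and a finite vector $u$, let

$$S_\delta(u)=\max_q\Big\{q\cdot u+\tfrac{2\delta}3\Big(1-\sum_sq_s^{3/2}\Big)\Big\},$$

where $q$ ranges over probability vectors. Up to scaling, the maximizer is the 1.5-entmax map of Peters et al. (2019). The exponent $3/2$ makes part (c) below independent of the number of entries. The proof is in the Appendix.

**Lemma 1** *Let $u_s$ be finitely many convex differentiable functions on $\Theta$, and let $F(x)=S_\delta(u(x))$.*

- (a) *$F$ is convex and differentiable. Moreover $F\ge\max_su_s$, with equality if there is only one entry. Adding one function to all entries adds it to $F$.*
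- (b) *Deleting entries with $u_s(x)\le\max_{s'}u_{s'}(x)-\delta$ changes neither $F(x)$ nor $\nabla F(x)$.*
- (c) *Suppose that $x\mapsto u(x)$ is $G$-Lipschitz in the Euclidean norms. If every $\nabla_iu_s$ is bounded by $\alpha$ in absolute value and is $\beta$-Lipschitz, then $\nabla_iF$ is $(\beta+4\alpha G/\delta)$-Lipschitz.*

The second block is a version of the bisection adversary of Nemirovski and Yudin (1983).

**Lemma 2** *Let $k,m\ge1$ be integers and let $r,E>0$. Put $\underline E=9^{-m}E/2$ and $\delta=\underline E/(2km)$. Suppose that points $w^1,\dots,w^{km}\in\mathbb R^k$ arrive one at a time. After seeing $w^t$, one can choose two affine functions $v_t^\pm$ from a fixed finite set so that the following hold, where $v_t=\max\{v_t^+,v_t^-\}$ and $M_t=\max_{s\le t}v_s(w^t)$.*

- (a) *$M_t\ge\underline E+\delta$, and $v_s(w^t)\le M_t-\delta$ for all $s>t$.*
- (b) *Some $c$ with $\|c\|_\infty\le r$ satisfies $v_t(c)\le-\delta$ for all $t$.*
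- (c) *$v_t(w)\le\frac E{3r}(\|w\|_\infty+r)-\delta$ for all $w$.*
- (d) *Each $v_t^\pm$ depends on one coordinate, with slope at most $E/(3r)$ in absolute value. The map $w\mapsto(v_t^\pm(w))_{t,\pm}$ is $E/(2r)$-Lipschitz.*

*Proof* We use phases $p=1,\dots,m$ of $k$ steps each. Put $c^0=0$ and $\rho_p=3^{-p}r$. At a step $t$ of phase $p$, choose the coordinate $j$ that maximizes $|w^t_j-c_j^{p-1}|$ among those not yet used in this phase. Set $c_j^p=c_j^{p-1}\pm2\rho_p$, moving away from $w_j^t$. Let $v_t^\pm$ be the two affine pieces of

$$v_t(w)=\frac Er\,3^{-p}\big(|w_j-c^p_j|-\rho_p\big)-t\delta .$$

For $p'\ge p\ge0$ we have $\|c^{p'}-c^p\|_\infty\le\rho_p$. This gives (b), with $c=c^m$, and also (c). Part (d) follows from $2\sum_{p\ge1}9^{-p}=1/4$.

For (a), let $X=\|w^t-c^p\|_\infty$. If $j'$ is used later in the same phase, then

$$|w^t_{j'}-c^p_{j'}|\le|w^t_j-c_j^{p-1}|+2\rho_p=|w_j^t-c_j^p| .$$

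So $X\ge2\rho_p$, and $X$ is attained at a coordinate used in this phase by step $t$. Therefore

$$M_t\ge\frac Er\,3^{-p}(X-\rho_p)-t\delta\ge9^{-p}E-t\delta\ge\underline E+\delta .$$

It remains to check that $v_s(w^t)\le\frac Er3^{-p}(X-\rho_p)-s\delta$ for $s>t$. Within phase $p$ this is immediate. In a later phase, $v_s(w^t)\le\frac Er3^{-p-1}(X+\rho_p)-s\delta$, and $X+\rho_p\le3(X-\rho_p)$. □

### 4.2 A single scale

We now spread the $k$ directions of Lemma 2 over all the parameters, in proportion to their constants. Let $O_k$ be the orthogonal Hartley matrix, with entries $(\cos\frac{2\pi jl}k+\sin\frac{2\pi jl}k)/\sqrt k$. These are at most $\sqrt{2/k}$ in absolute value.

**Lemma 3** *If $\kappa_k\ge700^m$ for an integer $m\ge1$, then $N\ge km$.*

*Proof* Split $\{1,\dots,d\}$ into residue classes modulo $k$, and let $\mu_l^2$ be the sum of $L_i^2$ over class $l$. Since the constants are sorted,

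$$\mu_l^2\ge\sum_{1\le j\le d/k}L_{jk}^2\ge\tau_k^2/k .$$

Let $V_{li}=L_i/\mu_l$ if $i$ is in class $l$, and $V_{li}=0$ otherwise. Then $U=O_kV$ has orthonormal rows and $|U_{ji}|\le\sqrt2L_i/\tau_k$.

Apply Lemma 2 to $w^t=Ux^t$, where $x^t$ is the $t$-th query, with $r=1/\sqrt k$ and $E=\kappa_k/(4m9^m)$. Define

$$f(x)=S_\delta\big(0,\ (v_t^\pm(Ux))_{t,\pm}\big).$$

By Lemmas 1(b) and 2(a), the value and gradient at $x^t$ do not depend on later choices. The adversary can therefore answer each query consistently with the final $f$.

Lemma 1(c) applies with $\alpha=EL_i/(2r\tau_k)$, $\beta=0$ and $G=E/(2r)$. It shows that $\nabla_if$ has Lipschitz constant at most $E^2L_i/(r^2\tau_k\delta)=L_i$.

Finally, $U^{\mathrm T}c\in\Theta$ and $f(U^{\mathrm T}c)=0$, while every $t\le km$ has $f(x^t)\ge\underline E=\kappa_k/(8m\,81^m)>1$. So the output is not among the first $km$ queries. □

Lemma 3 gives a bound of order $\max_kk\ln_+\kappa_k$, which can be much smaller than $\mathcal C$. For $L_k=d^{3/2}e^{d/k}$, the former is $O(d)$ and the latter is $\Omega(d\ln d)$.

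### 4.3 Chaining the scales

Two natural ways of combining hard instances fail. In a sum, the algorithm can solve all of them in parallel. In a maximum, a small change in a parameter with a large constant switches off the gradient of a parameter with a small one, which violates (1).

We instead hide each instance behind a convex *lock*. The lock opens only when some auxiliary parameters are near a secret *key*, and the key is revealed only at the end of the preceding instance.

Call a pair $(k,m)$ *admissible* if $k,m\in\{1,2,4,\dots\}$, $4k\le d$ and $L_{4k}\ge10^{17m}k^{3/2}$.

**Lemma 4** *Let $(k_1,m_1),\dots,(k_B,m_B)$ be admissible, with $k_b$ strictly increasing and $m_b$ strictly decreasing. If $k_{b-1}m_b>\log_2(N+1)$ for all $b\ge2$, then $N\ge\sum_bk_bm_b$.*

*Proof* Suppose that $\sum_bk_bm_b\ge N+1$. Divide the first $\sum_bk_bm_b$ queries, which include the output, into consecutive stages of lengths $k_bm_b$. We construct a convex function, check that it is **L**-smooth, and show that none of these queries is 1-optimal.

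*Construction.* Allocate consecutive blocks of coordinates $x_1,z_2,x_2,\dots,z_B,x_B$, where $x_b$ and $z_{b+1}$ have dimension $k_b$. The blocks $z_b,x_b,z_{b+1}$ then use only indices up to $4k_b$. During stage $b$, apply Lemma 2 to $w_b=O_{k_b}x_b$ with

$$k=k_b,\qquad m=m_b,\qquad r_b=4^{-m_b}/\sqrt{k_b},\qquad E_b=10^{8m_b}.$$

This defines $\underline E_b$, $\delta_b$, $v^\pm_{b,t}$ and $c_b$. Put $A_b=256^{m_b}E_b$ and $A_{B+1}=1$. Since $m_{b+1}\le m_b/2$, we have $A_{b+1}\le(16\cdot10^4)^{m_b}$, and so

$$\underline E_b\ge30A_{b+1}\qquad(b=1,\dots,B).\tag{3}$$

For $b\ge2$, fix a maximal set of points with mutual distances at least $2\cdot16^{-m_b}$ in the ball of radius $4^{-m_b}$ of $\mathbb R^{k_{b-1}}$. Comparing volumes shows that it has at least $2^{m_bk_{b-1}}>N+1$ points. Any given point lies at distance less than $16^{-m_b}$ from at most one of them. At the start of stage $b$, we can thus choose from this set a key $\zeta_b$ at distance at least $16^{-m_b}$ from the $z_b$-block of every earlier query. Define

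$$h_b=A_b\|z_b-\zeta_b\|^2,\qquad\ell_b=h_b-A_b(\|z_b\|^2-1),$$

and set $h_1=\ell_1=\ell_{B+1}=0$. Each $\ell_b$ is affine, and $0\le\ell_b\le2A_b$ on $\Theta$.

Let $W_b$ be the vector of $2k_b+1$ affine functions consisting of the constant $-\delta_b$ and the functions $\frac{E_b}{r_b}(\pm w_{b,j}-r_b)-\delta_b$. It does not depend on the adversary's choices. We have $\max W_b=\frac{E_b}{r_b}(\|w_b\|_\infty-r_b)_+-\delta_b$, so Lemma 2(c) gives

$$v_{b,t}\le\max W_b+\tfrac23E_b.\tag{4}$$

With $h_b$ added to every entry of $W_b$, the hard function is

$$f=\sum_{b=1}^BF_b,\qquad F_b=S_{\delta_b}\big(W_b+h_b,\ (v^\pm_{b,t})_{t,\pm},\ \ell_{b+1}\big)-\ell_b .$$

It is convex by Lemma 1(a).

*Smoothness.* Fix $b$ and drop it from the constants. On $\Theta$ we have $\|\nabla h_b\|\le3A$ and $\|\nabla\ell_{b+1}\|\le A$. The partial derivatives of the entries in the block $x_b$ are at most $\sqrt{2/k}\,E/r\le A$. The vector of all entries has Lipschitz constant at most

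$$\big(\sqrt2+\tfrac12\big)E/r+3A\sqrt{2k+1}+A\le7A\sqrt k .$$

Apply Lemma 1(c) with $\alpha=3A$ and $\beta=2A$. Every $\nabla_iF_b$ has Lipschitz constant at most

$$2A+\frac{84A^2\sqrt k}{\delta}\le400m\,(6\cdot10^{13})^mk^{3/2}\le\tfrac12L_{4k}.$$

The function $F_b$ involves only indices $i\le4k_b$, and each index appears in at most two of the $F_b$. Hence $f$ is **L**-smooth.

*A good point.* Let $x^*$ have $w_b=c_b$ and $z_b=\zeta_b$ for all $b$, and zeros elsewhere. Then $\|x^*\|^2\le2\sum_b16^{-m_b}<1$. At $x^*$, the entry $\ell_{b+1}$ of $F_b$ is nonnegative and all the other entries are at most $-\delta_b$. By Lemma 1, $F_b=\ell_{b+1}-\ell_b$ there. The sum telescopes to $f(x^*)=0$.

*The queries.* Consider the $t$-th query of stage $a$. There are three kinds of terms.

- If $b<a$, then $F_b$ is already fully determined and $F_b\ge\ell_{b+1}-\ell_b$. These terms sum to at least $\ell_a$.
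- If $b=a$, the only entries that may be undetermined are $\ell_{a+1}$ and the $v^\pm_{a,s}$ with $s>t$. By (3), $\ell_{a+1}\le\underline E_a$. By Lemma 2(a), all these entries can be deleted, and $F_a\ge\underline E_a-\ell_a$.
- If $b>a$, the later choice of $\zeta_b$ ensures $h_b\ge E_b$ at this query. We also have $\delta_b\le E_b/36$ and $\ell_{b+1}\le\underline E_b\le E_b/18$. Together with (4), this lets us delete all entries except $W_b+h_b$. So $F_b$ has the value and gradient of $S_{\delta_b}(W_b)+A_b(\|z_b\|^2-1)$. This function does not depend on any choice, and it is at least $-2A_b$.

The adversary can therefore answer consistently with the final $f$. Moreover, by (3), the value at the query is at least

$$\underline E_a-2\sum_{a<b\le B}A_b\ge\underline E_a-4A_{a+1}>1 .$$

This applies to the output, which contradicts the success of the algorithm. □

Combining Lemmas 3 and 4, we obtain the lower bound.

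**Theorem 2** *There is an absolute constant $c_0>0$ such that $1+N^*\ge c_0(1+\mathcal C)$ for all $d$, **L**, $D$ and $\varepsilon$. The same bound holds for algorithms, in the sense of Sect. 2.2, that need only succeed on a certain finite family of regular MDPs with concave **L**-smooth returns and a common policy model.*

*Proof* Let $n$ be the number of indices with $\kappa_k>1$. If $n\ge27$, then $\kappa_{\lfloor n/27\rfloor}>700$. Lemma 3, used at this index and at $k=1$, gives

$$n=O(1+N),\qquad\ln_+\kappa_1=O(1+N).\tag{5}$$

Put $\chi_k=L_k/k^{3/2}$, a decreasing sequence with $\chi_1\le\kappa_1$. For $k\le n$,

$$\tau_k\le\sqrt nL_k+\tau_{n+1}\le\sqrt nL_k+4n^2,$$

so $\kappa_k\le(n/k)^2(\chi_k+4)$. Since $\sum_{k\le n}\ln(n/k)\le n$, we get

$$\mathcal C\le4n+\sum_{k\le n}\ln_+\chi_k.\tag{6}$$

For a power of two $k\le n/4$, let $m(k)$ be the largest $m$ such that $(k,m)$ is admissible, or 0 if there is none. Then $m(k)$ is nonincreasing and $\ln_+\chi_{4k}=O(1+m(k))$. Group the indices in (6) into $\{1,2,3\}$ and the intervals $[4k,8k)$. With (5), this gives

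$$\mathcal C=O\Big(1+N+\sum_kk\,m(k)\Big),$$

where the sum is over these powers of two.

For each positive value of $m(k)$, keep only the largest $k$ that attains it. This loses at most a factor 2 in the sum, and along the remaining pairs $m$ strictly decreases as $k$ increases. Let $H=\log_2(N+1)$. Lemma 4 applies to the pairs with $k>H$. It applies separately to the pairs with $k\le H<m$. All other pairs have $k,m\le H$ and contribute at most $2H^2$. The remaining sum is thus at most $2N+2H^2=O(1+N)$.

For the last claim, the adversaries of Lemmas 3 and 4 can produce only finitely many functions in total, and we used success on those functions only. Proposition 1 realizes all of them. □

## 5 A matching algorithm

In this section, we show that Theorem 2 is tight. The tail norms enter through the following lemma, proved in the Appendix.

**Lemma 5** *If $f$ is **L**-smooth and $x,x+h\in\Theta$, then*

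$$|f(x+h)-f(x)-\nabla f(x)\cdot h|\le\tfrac32\sum_i\tau_ih_i^2 .$$

Let $\nu=1+\#\{k:\kappa_k>1\}$. Let $\Lambda$ be diagonal with entries $\lambda_i=3\max\{\tau_i,\nu^2\}$, and write $\|h\|_\Lambda^2=h^{\mathrm T}\Lambda h$. Let $\varphi$ be the density of $\mathcal N(0,\mathrm{Id}/(12\nu))$.

The algorithm maintains a point $y\in\Theta$, a bound $u\ge f(y)$ and a polyhedron $\mathcal V\subseteq\mathbb R^{d+1}$. It weighs a candidate minimizer $x$ and a candidate minimum value $\ell$ by the log-concave function

$$p(x,\ell)=\varphi(x)\exp\Big(-\frac{4\nu}{u-\ell}\Big)\,\mathbf 1\{(x,\ell)\in\mathcal V,\ \ell_0\le\ell<u\},$$

where $\ell_0$ is an initial lower bound on $f$. Each iteration makes either an averaging step, as in accelerated methods (Nesterov 1983), or a center-of-gravity cut. Centroids of log-concave weights have been used similarly in classification (Gilad-Bachrach et al. 2004).

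**Algorithm 1**

Evaluate $f$ at $0$. Let $y$ minimize the tangent plane over $\Theta$, and let $\ell_0$ be that minimum. Set $u=\ell_0+\lambda_1/2$ and $\mathcal V=\mathbb R^{d+1}$. Repeat the following $T$ times, then output $y$.

1. Let $(c,\bar\ell)$ be the centroid of $p$. Let $z$ be the projection of $c$ onto $\Theta$ in the norm $\|\cdot\|_\Lambda$, and put $\beta=\min\{1,(u-\bar\ell)/\nu\}$.
2. Evaluate $f$ at $(1-\beta)y+\beta z$, and let $\widehat f$ be its tangent plane there.
3. If some $z'\in\Theta$ has $\|z'-c\|_\Lambda\le\sqrt\nu$ and $\widehat f(z')\le\bar\ell$, set
$$y\leftarrow(1-\beta)y+\beta z',\qquad u\leftarrow(1-\beta)u+\beta\bar\ell+\beta^2\nu/2 .$$
4. Otherwise, the convex sets $\mathcal E=\{(x,\ell):x\in\Theta,\ \ell\ge\widehat f(x)\}$ and $\{(x,\bar\ell):\|x-c\|_\Lambda\le\sqrt\nu\}$ are disjoint. Choose a separating vector $(a,a_0)\ne0$, so that
$$a\cdot(x-c)+a_0(\ell-\bar\ell)\le-\sqrt\nu\,\|a\|_{\Lambda^{-1}}\quad\text{on }\mathcal E.\tag{7}$$
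Add the constraint $a\cdot(x-c)+a_0(\ell-\bar\ell)\le0$ to $\mathcal V$.

The analysis uses two known facts. First, a closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$ (Lovász and Vempala 2007, Lemma 5.12). Second, under a centered Gaussian law, the probability of a finite intersection of symmetric slabs is at least the product of their probabilities (Šidák 1967).

**Theorem 3** *For every concave **L**-smooth return, Algorithm 1 with $T=\lfloor102(1+\mathcal C)\rfloor+1$ outputs an $\varepsilon$-optimal policy. Consequently,*

$$c_0(1+\mathcal C)\le1+N^*\le105\,(1+\mathcal C).$$

*Proof* Let $x^*$ minimize $f$ over $\Theta$, with value $f^*\ge\ell_0$. The inequality $f(y)\le u$ holds initially by Lemma 5. In step 3, projection is nonexpansive, so $\|z'-z\|_\Lambda\le\sqrt\nu$. By Lemma 5 and convexity, the new values $y',u'$ satisfy

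$$f(y')\le(1-\beta)\widehat f(y)+\beta\widehat f(z')+\beta^2\nu/2\le u' .$$

*The total weight decreases.* Let $Z=\int p$, which is initially at most $\lambda_1/2$. Step 4 removes a fraction at least $1/e$ of $Z$.

For step 3, put $\Delta=u-\bar\ell$ and $\Delta'=u'-\bar\ell$. Then $\Delta'=\nu/2$ if $\Delta\ge\nu$, and $\Delta'=\Delta-\Delta^2/(2\nu)$ otherwise. In both cases $1/\Delta'-1/\Delta\ge1/(2\nu)$. The difference $\frac1{u'-\ell}-\frac1{u-\ell}$ increases with $\ell<u'$. So $p$ shrinks by a factor at least $e^2$ on the half-space $\ell\ge\bar\ell$, and it increases nowhere.

In either step $Z$ stays positive and is multiplied by at most $1-e^{-1}(1-e^{-2})\le e^{-0.38}$. At the end,

$$Z\le\tfrac12\lambda_1e^{-0.38T}.\tag{8}$$

*The weight near the optimum survives.* Suppose that $f(y)>f^*+1$ at the end. Let $K$ be the set of $\xi$ such that $|a\cdot\xi|\le\sqrt\nu\|a\|_{\Lambda^{-1}}$ for every cut. For $\ell\ge f^*$, the point $(x^*,\ell)$ lies in every set $\mathcal E$. By (7), $\mathcal V$ contains $(x^*+K)\times[f^*,f^*+\frac12]$. On this set $u-\ell>1/2$, so

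$$Z\ge\tfrac12e^{-8\nu}\int_K\varphi(x^*+\xi)\,\mathrm d\xi\ge\tfrac12e^{-14\nu}\int_K\varphi(\xi)\,\mathrm d\xi .$$

The second inequality uses the symmetry of $K$ and $\varphi(x^*+\xi)+\varphi(x^*-\xi)\ge2e^{-6\nu\|x^*\|^2}\varphi(\xi)$.

Let $\psi$ be the density of $\mathcal N(0,\frac\nu4\Lambda^{-1})$. In coordinate $i$, the variance of $\varphi$ divided by that of $\psi$ is $\max\{\tau_i/\nu^2,1\}$. This ratio is at most $\kappa_i$ for $i<\nu$ and equals 1 for $i\ge\nu$. Hence $\varphi\ge e^{-\mathcal C/2}\psi$ pointwise. Under $\psi$, each slab defining $K$ extends two standard deviations on either side, so it has probability at least $e^{-0.05}$. Šidák's inequality gives

$$Z\ge\tfrac12\exp(-14\nu-\mathcal C/2-0.05T).\tag{9}$$

We have $\ln\lambda_1\le\mathcal C+2\nu$. Also $\kappa_k>4$ for $k\le(\nu-1)/2$, which implies $\nu\le2(1+\mathcal C)$. Comparing (8) and (9) yields

$$0.33\,T\le16\nu+\tfrac32\mathcal C\le33.5\,(1+\mathcal C),$$

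contrary to the choice of $T$. The algorithm uses $T+1$ evaluations, and Theorem 2 supplies the other inequality. □

## 6 Examples

In this section, we compare the optimal count with that of the step-size rules. Consider the linear return $J(\theta)=2\varepsilon\,\mathbf L\cdot\theta/(D\tau_1)$. Its gradient is parallel to **L**. In this case the three rules of Pirotta et al. (2015), and also rule (2), all use the step size $1/\tau_1$. Starting from $\theta=0$, they need at least $\tau_1D^2/(4\varepsilon)$ iterations.

Table 1 evaluates $\mathcal C$ for three vectors with $\tau_1=\Theta(1)$. For $k\le d/2$, their tail norms are of order $1$, $k^{1/2-a}$ and $2^{-k}$, respectively.

**Table 1** Worst-case number of evaluations for concave returns as $\varepsilon\to0$, with $D=1$ and $d\ge\varepsilon^{-1/2}$

| $L_i$ | Step-size rules | Best method knowing only the single constant $\tau_1$ | Best method knowing **L** |
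|---|---|---|---|
| $d^{-1/2}$ | $\Omega(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |
| $i^{-a}$, fixed $a>1/2$ | $\Omega(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-2/(2a+3)})$ |
| $2^{-i}$ | $\Omega(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\ln^2(1/\varepsilon))$ |

With equal constants, the component-wise information does not change the order of the count, although each $L_i$ is $\sqrt d$ times smaller than $\tau_1$. With the two decaying profiles, it changes the rate.

## 7 Conclusions

We have measured what component-wise Lipschitz constants of the policy gradient are worth. For one update away from the boundary, the guarantee of MSS–MLC can be raised by a factor of up to $d$, and after that by at most a factor 8. For concave returns on a ball, the tail norms determine the optimal number of exact evaluations up to absolute constants, in every dimension and at every accuracy.

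These results have limits. The lower bound covers deterministic algorithms that see only returns and gradients, and its absolute constant is very small. Algorithm 1 needs concavity and exact centroids, and it may evaluate policies worse than the current one. We leave open the corresponding questions for randomized algorithms, for sampled gradients, and for many updates on non-concave returns.

## Appendices

### Proof of Proposition 1

Use a single state and the action space $[-1,1]^n$. Choose $\eta>0$ with $\eta\sum_j|J_j|\le1/2$ on $\Theta$, and define the density

$$\pi^\theta(a)=2^{-n}\Big(1+\eta\sum_jJ_j(\theta)a_j\Big).$$

In the $j$-th MDP, let the reward be $3(1-\gamma)a_j/\eta$. Since $\mathbb E[a_j]=\eta J_j(\theta)/3$, the return is $J_j$.

The reward is bounded and Lipschitz, and $L_{\mathcal P}=L_{\pi^\theta}=0$. The density is uniformly Lipschitz in $\theta$ on a bounded action space, so the policy is Lipschitz in $\theta$ in the Kantorovich metric. The score is $\eta\sum_ja_j\nabla J_j/(1+\eta\sum_ja_jJ_j)$. Its numerator and denominator are bounded and Lipschitz in $(a,\theta)$, and the denominator is at least $1/2$. □

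### Proof of Proposition 2

Write $\rho(t)=\|s(t)\|$. In the definition of $M(g)$, we may give $h$ the signs of $g$. If $\|h\|=2t$, the objective becomes $\sum_i(|g_i|-tL_i)|h_i|$. Its maximum is $2t\rho(t)$ when $t<\bar t$, and it is nonpositive otherwise. This proves the formula for $M(g)$.

The function $\rho$ is convex, and differentiable where it is positive. At a maximizer $t^*$ of $t\rho(t)$ we have $\rho'(t^*)=-\rho(t^*)/t^*$. The tangent line lies below $\rho$ and forms with the axes a triangle of area $2t^*\rho(t^*)$. Hence $I(g)\ge M(g)$.

Moving only coordinate $i$ shows that $M(g)\ge g_i^2/(2L_i)$. Since $\rho\le\sum_i|s_i|$, we get $I(g)\le\sum_ig_i^2/(2L_i)\le dM(g)$.

Finally, take $g_i=K^{-i}$ and $L_i=K^{-2i}$ with $K>1$. Integrating $s_i$ over $[K^{i-1},K^i]$ for each $i$ gives $I(g)\ge\frac d2(1-1/K)^2$. With $x_i=tK^{-i}$,

$$t\rho(t)\le\sum_ix_i(1-x_i)_+\le\frac14+\frac1{K-1}.$$

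So $I(g)/M(g)\to d$ as $K\to\infty$. □

### Proof of Lemma 1

The function $S_\delta$ is a maximum of nondecreasing affine functions, so it is convex and nondecreasing. The maximizer $q(u)$ is unique by strict concavity, so $\nabla S_\delta=q$. Taking $q$ to be a vertex gives $S_\delta(u)\ge\max_su_s$. Together with $\sum_sq_s=1$, this proves (a).

The optimality conditions give $\sqrt{q_s}=(u_s-\omega)_+/\delta$ for a multiplier $\omega$. As $q_s\le1$, we have $\omega\ge\max_su_s-\delta$. The entries in (b) therefore have $q_s=0$, and the same $q$ solves the problem without them.

For (c), take $u,u'$ with multipliers $\omega\le\omega'$. Then $\sqrt{q'_s}-\sqrt{q_s}\le|u_s'-u_s|/\delta$. By the Cauchy–Schwarz inequality,

$$\|q'-q\|_1=2\sum_s(q_s'-q_s)_+\le\frac2\delta\sum_s|u'_s-u_s|\big(\sqrt{q_s}+\sqrt{q'_s}\big)\le\frac4\delta\|u'-u\| .$$

The claim follows from $\nabla_iF=\sum_sq_s\nabla_iu_s$. □

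### Proof of Lemma 5

Convolution with a smooth kernel of small support preserves (1) on a slightly smaller ball. By passing to the limit, we may assume that $f$ is twice continuously differentiable. Its Hessian $Q$ is symmetric, and row $i$ has norm at most $L_i$. With $P_i^2=\sum_{j\le i}h_j^2$,

$$|h^{\mathrm T}Qh|\le2\sum_i|h_i|\sum_{j\le i}|Q_{ij}h_j|\le2\sum_iL_i|h_i|P_i\le2\Big(\sum_i\tau_ih_i^2\Big)^{1/2}\Big(\sum_i\frac{L_i^2}{\tau_i}P_i^2\Big)^{1/2}.$$

As in the analysis of AdaGrad (Duchi et al. 2011), $L_i^2/\tau_i\le2(\tau_i-\tau_{i+1})$. Exchanging the order of summation bounds the last sum by $2\sum_j\tau_jh_j^2$. Thus $|h^{\mathrm T}Qh|\le2\sqrt2\sum_i\tau_ih_i^2$, and Taylor's formula gives the claim. □
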